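\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Optimal Target Dimension of Very Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix of independent sub-Gaussian entries, each kept with probability $q$, nearly preserves the distances between $n$ points of $\R^p$ whose differences have effective sparsity at least $s\geq1/q$, provided that it has enough rows. The best known bounds on the number of rows handle each pair of points separately. We show that this method is not optimal, and that the answer depends on the ambient dimension $p$. For bounded and for Gaussian entries, which are the two extreme cases, we determine the least target dimension up to constant factors as a function of $n$, $p$, $s$, $q$ and the tolerance $\epsilon$, whenever it is below $p$. In particular, if $p/s\lesssim\epsilon^{-1}\ln(1/\epsilon)$, then $q=1/s$ and $O(\epsilon^{-2}\ln n)$ rows suffice for every $n$ and every sub-Gaussian law, and this range of $p/s$ is the largest possible.
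\end{abstract}

\section{Introduction}
Given points $x_1,\dots,x_n\in\R^p$ and $\epsilon\in(0,1)$, the lemma of \citet{JL} provides a matrix $A$ with $d=O(\epsilon^{-2}\ln n)$ rows such that
\begin{equation}\label{eq:JL}
\forall\, i,j,\qquad (1-\epsilon)\|x_i-x_j\|^2\leq\|Ax_i-Ax_j\|^2\leq(1+\epsilon)\|x_i-x_j\|^2 .
\end{equation}
The matrix can be drawn without looking at the points, and it is cheaper to apply if it is sparse. We study the ensemble
\begin{equation}\label{eq:A}
A_{ik}=\frac{X_{ik}}{\sqrt d},\qquad X_{ik}=\frac{\zeta_{ik}U_{ik}}{\sqrt q},\qquad 1\leq i\leq d,\quad 1\leq k\leq p.
\end{equation}
All variables are independent, the $\zeta_{ik}$ are Bernoulli with parameter $q$, and the $U_{ik}$ are copies of a variable $U$ of variance $1$ which is $1$-sub-Gaussian: $\E e^{tU}\leq e^{t^2/2}$ for all $t$. Call a vector $y$ \emph{$s$-spread} if $\|y\|^2\geq s\|y\|_\infty^2$, that is, if its effective sparsity is at least $s$. Call a set of points $s$-spread if all its differences are.

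\citet{Ach} showed that random signs with $q=1/3$ work for all data. For $s$-spread data, \citet{AC} and \citet{Mat} obtained $d\asymp\epsilon^{-2}\ln n$ with $q$ roughly $\ln(n)/s$. Our starting point is Theorem~3 of \citet{GP}: as soon as $q\geq1/s$, Property~\eqref{eq:JL} holds with probability $1-\delta$ if
\begin{equation}\label{eq:GP}
d\gtrsim\epsilon^{-2}\ln(n/\delta)\,\ln^2(nd/\delta).
\end{equation}
The sharpest analysis of \eqref{eq:A} on spread data that we know of is in the study of the fast Johnson-Lindenstrauss transform by \citet{FHL}. For Gaussian $U$, they reach $d\asymp\epsilon^{-2}\ln n$ when
\begin{equation}\label{eq:FHL}
q\gtrsim\max\Big\{\frac1s,\ \min\Big\{\epsilon,\ \frac{\epsilon\ln n}{s\ln(1/\epsilon)}\Big\}\Big\}.
\end{equation}
They prove that \eqref{eq:FHL} is necessary if each single vector is to fail with probability $n^{-\Theta(1)}$, and they leave open whether an argument finer than the union bound could do better.

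Most related results also concern one vector at a time. This is the case of the sparse Hanson-Wright inequalities of \citet{HWZ}. For sign matrices with a fixed number of non-zero entries per column \citep{KN}, it is the case of the tight trade-offs of \citet{FKL} and \citet{Jag}, and of the optimal leading constant obtained by \citet{Sko} when $q\gg\epsilon$. For these matrices, \citet{BDN} treat general sets up to powers of $\ln p$. Closest in spirit to our work, \citet{HKLNS} take advantage of a small ambient dimension by counting the possible positions of the large coordinates of the data. Spread vectors have no large coordinates, and our gain has another origin. We refer to \citet{Tik} for the ensemble \eqref{eq:A} acting on subspaces, and to \citet{Jain} for embeddings adapted to the points.

We make two contributions. The first is an upper bound that goes past the single-vector barrier. Condition~\eqref{eq:FHL} guards against a row that has unusually many non-zero entries on the support of some difference. But a typical row has only about $qp$ non-zero entries, however many differences are tested against it. We therefore set aside the atypical rows once for all pairs, and apply Chernoff's method to the others. As a special case, if $q\geq1/s$, $p/s\leq c\,\epsilon^{-1}\ln(1/\epsilon)$ and $\delta\geq e^{-c/\epsilon}$, then \eqref{eq:GP} can be replaced by
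\begin{equation}\label{eq:dense}
d\geq(1+C\epsilon)\Big(4+\frac{6(1-q)}{qs}\Big)\frac{\ln(3n^2/\delta)}{\epsilon^2}.
\end{equation}
The factor $\ln^2(nd/\delta)$ of \eqref{eq:GP} has disappeared, and the density can be smaller than in \eqref{eq:FHL} by a factor as large as $\epsilon\ln(n)/\ln(1/\epsilon)$.

The second contribution is a matching lower bound, for point sets in the given space $\R^p$. Together, they identify the least target dimension $d^*$ that works for all $s$-spread sets. When $\ln n\leq s\leq p/4$ and $q\geq 1/s$, the answer is as follows. With $R=p/s$, $\Lambda=\ln(n)/(qs)$ and $w=\min\{R,\,1/q,\,1+\Lambda/\ln(e+\Lambda)\}$,
\[
d^*\asymp\frac{\ln n}{\epsilon^2}+\frac{\ln n}{\epsilon}\times
\begin{cases}
w/\ln(ew)&\text{for bounded }U,\\[2pt]
w\ln(eR/w)/\ln(eR)&\text{for Gaussian }U,
\end{cases}
\]
and every other law lies between these two. Theorem~\ref{thm:opt} also covers $\ln n>s$. The Gaussian line is thus the best possible replacement for \eqref{eq:GP} at constant confidence.

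Section~\ref{sec:rows} contains the tools: a deviation inequality, a tail bound for typical rows, and the evaluation of the parameter that governs this tail. Section~\ref{sec:main} states the upper bound, compares it with earlier ones, and turns to its optimality. The results of that section are proved in Appendix~\ref{sec:proofs}. The letters $c,C$, with or without an index, denote positive universal constants.

\section{Random projections with regular rows}\label{sec:rows}
Except in Proposition~\ref{prop:q}, we assume that $1\leq s\leq p$ and $\lambda:=qs\geq1$. Let $X=\zeta U/\sqrt q$ and $T(x)=\P(|X|\geq x)$. We use the standard bounds $\E U^4\leq3$ and $\E e^{aU^2}\leq(1-2a)^{-1/2}$ for $0\le a<1/2$ \citep[Section~2.1]{GP}. The latter with $a=3/8$, and the Chebyshev and Chernoff inequalities, give
\begin{equation}\label{eq:basic}
\E\big[e^{U^2/4}\1_{|U|\geq h}\big]\leq2e^{-h^2/8},\qquad T(x)\leq\min\big\{x^{-2},\,2qe^{-qx^2/2}\big\}.
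\end{equation}
For a unit vector $y$ and a row $(X_1,\dots,X_p)$, let $Z=\sum_ky_kX_k$, so that $\|Ay\|^2$ is the mean of $d$ independent copies $Z_i^2$ of $Z^2$. We have $\E Z^2=1$ and
\begin{equation}\label{eq:four}
\E Z^4=3+\big(\E U^4/q-3\big)\|y\|_4^4 .
\end{equation}
If $y$ is $s$-spread, then $y_k^2\leq q$ and $\ln\E e^{\pm Z}\leq\sum_kq(e^{y_k^2/(2q)}-1)\leq\sqrt e-1$. In this case,
\begin{equation}\label{eq:mom}
\E Z^2=1,\qquad \Var Z^2\leq\sigma^2:=2+\frac{3(1-q)}{\lambda}\in[2,5],\qquad \E\cosh Z\leq2 .
\end{equation}

\subsection{Chernoff's method on a good event}
The following bound has the variance as its leading constant. The tail of $Z$ only enters a term in $1/\epsilon$, and only has to be controlled on an event $G$.

\begin{proposition}\label{prop:chernoff}
Let $(Z_i,\1_{G_i})_{i\leq d}$ be independent copies of $(Z,\1_G)$, where $Z$ satisfies \eqref{eq:mom}. Let $L\geq1$ and $\kappa>0$ be such that
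\begin{equation}\label{eq:tail}
\P\big(G\cap\{Z^2>\kappa u\}\big)\leq2e^{-u}\qquad\text{for }0<u\leq4L .
\end{equation}
If $\epsilon\in(0,1)$ and $d\geq\max\{(1+C_0\epsilon)2\sigma^2L/\epsilon^2,\ 8\kappa L/\epsilon\}$, then with probability at least $1-3e^{-L}$,
\[
\frac1d\sum_iZ_i^2\1_{G_i}\leq1+\epsilon\qquad\text{and}\qquad\frac1d\sum_iZ_i^2\geq1-\epsilon .
\]
\end{proposition}

Both halves use $\theta=2L/(\epsilon d)$, which is at most $\min\{\epsilon/2,\,1/(2C_0),\,1/(4\kappa)\}$. Note that $\E Z^{12}\leq C$ by \eqref{eq:mom}.

\subsubsection{Proof for the upper deviations}
We truncate in the manner of \citet{FN}. Let $W=Z^2\1_G\1_{Z^2\leq L/\theta}$. By \eqref{eq:tail}, $\P(4\theta W>u)\leq2e^{-u}$ for all $u>0$, whence $\E e^{2\theta W}\leq3$. By the Cauchy-Schwarz inequality, $\E[Z^6e^{\theta W}]\leq C$. Since $0\leq W\leq Z^2$, Taylor's formula gives
\[
\E e^{\theta W}\leq1+\theta+\frac{\theta^2(1+\sigma^2)}2+C_1\theta^3\leq\exp\Big(\theta+\frac{\theta^2\sigma^2}2+C_1\theta^3\Big).
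\]
If $C_0\geq C_1$, then
\begin{equation}\label{eq:expo}
d\Big(\frac{\theta^2\sigma^2}2+C_1\theta^3\Big)\leq(1+C_1\epsilon)\frac{2\sigma^2L^2}{\epsilon^2d}\leq L,
\end{equation}
and so $\P(\sum_iW_i>(1+\epsilon)d)\leq e^{L-\theta\epsilon d}=e^{-L}$. It remains to remove the truncation. We have
\[
\P\big(G\cap\{Z^2>L/\theta\}\big)\leq\min\{2e^{-4L},\,C\theta^6\}\leq C\theta^3e^{-2L}.
\]
As $d\leq L/\theta^2$, this event occurs for some index $i$ with probability at most $C\theta Le^{-2L}$, which is below $e^{-L}$ if $C_0$ is large enough.

\subsubsection{Proof for the lower deviations}
Increasing $C_1$ if needed,
\[
\E e^{-\theta Z^2}\leq1-\theta+\frac{\theta^2(1+\sigma^2)}2\leq\exp\Big(-\theta+\frac{\theta^2\sigma^2}2+C_1\theta^3\Big).
\]
With \eqref{eq:expo}, Markov's inequality gives $\P(\sum_iZ_i^2<(1-\epsilon)d)\leq e^{-L}$. \qed

\subsection{The tail of a regular row}
For $L\geq1$ and $R\in[1,\infty]$, define
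\begin{equation}\label{eq:K}
K(L,R)=1+\sup_{x>0,\ 1\leq r\leq R}\ \frac{x^2}{\ln(er)}\,\min\Big\{r\,T(x),\ 1,\ \frac{L}{s\ln(er)}\Big\}.
\end{equation}
Informally, $r$ is the factor by which the entries of size $x$ of a row are over-represented on the support of a vector. Each such entry costs about $\ln(er)$ in log-probability, out of a budget $L$. The restriction $r\leq p/s$ expresses that a support of size $s$ cannot collect more entries than the whole row contains. The essential point of the next statement is that $G$ does not depend on $y$.

\begin{proposition}\label{prop:row}
Let $K\geq K(L,p/s)$. There is an event $G$, determined by the row $(X_1,\dots,X_p)$, such that $\P(G^c)\leq3e^{-\lambda K}$ and such that \eqref{eq:tail} holds with $\kappa=2500K$ for every $s$-spread unit vector $y$. If $K\geq K(L,\infty)$, one can take for $G$ the sure event.
\end{proposition}

\begin{proof}
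Let $R=p/s$, $\rho=\ln(eR)$, $\gamma=\sqrt{L/(sK)}$ and $\ell(x)=\min\{x^2/K,\,\gamma x,\,\rho\}$.

\emph{The tail of one entry.} Suppose that $\ell=\ell(x)\geq1$, and take $r=e^{\ell-1}$ in \eqref{eq:K}. The smallest of $x^2rT(x)/\ell$, $x^2/\ell$ and $x^2L/(s\ell^2)$ is less than $K$, while the last two are at least $K$. Thus $x^2T(x)\leq K\ell e^{1-\ell}$. Using $x^2T(x)\leq1$ when $\ell(x)<1$, we obtain
\begin{align}
x^2T(x)&\leq2Ke^{-\ell(x)/2}&&\text{for all }x>0,\label{eq:T1}\\
p\,T(x)&\leq sK\rho/x^2&&\text{for }x\geq x_*:=\max\{\sqrt{K\rho},\ \rho/\gamma\}.\label{eq:T2}
\end{align}

\emph{The event $G$.} Let $N(x)=\#\{k:|X_k|\geq x\}$. We say that the row is \emph{regular} on
\[
G=\big\{N(x)\leq40\,sK\rho/x^2\ \text{ for all }x\geq x_*\big\}.
\]
Put $x^*=\sqrt{8\rho/q}$ and $V=\sum_kX_k^2\1_{|X_k|\geq x^*}$. By \eqref{eq:basic}, $\E e^{qV/4}\leq\exp(2pqe^{-\rho})\leq e^\lambda$. Hence $V\leq8sK$ except with probability $e^{-\lambda K}$, which takes care of all $x\geq x^*$.

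Next consider the levels $2^jx_*<x^*$, $j\geq0$. By \eqref{eq:T2}, $N(2^jx_*)$ is binomial with mean at most $\mu_j=sK\rho/(2^jx_*)^2$, so it exceeds $10\mu_j$ with probability at most $e^{(e-1)\mu_j-10\mu_j}\leq e^{-8\mu_j}$. We have $8\mu_j\geq\lambda K$ and $\mu_j=4\mu_{j+1}$, so these probabilities add up to at most $2e^{-\lambda K}$. Since $N$ is non-increasing, this takes care of $x_*\leq x<x^*$, and $\P(G^c)\leq3e^{-\lambda K}$.

\emph{The large entries.} Fix $y$ and $u\in(0,4L]$. Let
\[
t=\frac18\sqrt{\frac uK},\qquad v_0=\frac t{\sqrt s}\leq\frac\gamma4,\qquad x_u=\max\Big\{\sqrt{K\rho},\ \frac\rho{4v_0}\Big\}\geq x_* .
\]
Set $X'_k=X_k\1_{|X_k|\leq x_u}$ and $Z'=\sum_ky_kX'_k$. On $G$,
\[
|Z-Z'|\leq\frac1{\sqrt s}\Big(x_uN(x_u)+\int_{x_u}^\infty N(x)\,dx\Big)\leq\frac{80\sqrt s\,K\rho}{x_u}\leq40\sqrt{Ku}.
\]
As $\E X=0$, the same computation with \eqref{eq:T2} gives $\sum_k|y_k|\,|\E X'_k|\leq\sqrt{Ku}$.

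\emph{The small entries.} If $0<v\leq v_0$ and $x\leq x_u$, then $\ell(x)\geq\min\{x^2/K,4vx\}\geq4vx-4Kv^2$. We split the following integral at $1/v$, and use $\int_0^\infty xT(x)dx=1/2$ on the first part and \eqref{eq:T1} on the second:
\begin{align*}
\E\big[e^{v|X'|}-1-v|X'|\big]&\leq\int_0^{x_u}v^2xe^{vx}T(x)\,dx\\
&\leq\frac e2v^2+2Kv^2e^{2Kv^2}\int_{1/v}^\infty\frac{e^{-vx}}x\,dx\leq3Kv^2e^{2Kv^2}.
\end{align*}
It follows that $\E e^{\pm vX'}\leq\exp(v|\E X'|+5Kv^2)$. Taking $v=t|y_k|$ and multiplying over $k$ gives $\E e^{\pm tZ'}\leq e^{13u/64}$. Therefore $\P(|Z'|>10\sqrt{Ku})\leq2e^{-u}$, which proves \eqref{eq:tail}.

If $K\geq K(L,\infty)$, then \eqref{eq:T1} holds with $\rho=\infty$, and the last step applies with $x_u=\infty$ and $Z'=Z$.
\end{proof}

\subsection{How much does the distribution matter?}
Let
\begin{equation}\label{eq:w}
w(L,R)=\min\Big\{R,\ \frac1q,\ 1+\frac{\Lambda}{\ln(e+\Lambda)}\Big\},\qquad\text{where }\Lambda=\frac L{qs}.
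\end{equation}
This quantity determines $K$ up to a logarithmic factor, which depends on the law of $U$.

\begin{proposition}\label{prop:K}
Let $w=w(L,R)$. For every $1$-sub-Gaussian $U$ of variance $1$,
\[
c\,\frac w{\ln(ew)}\leq K(L,R)\leq C\,w\,\frac{\ln(eR/w)}{\ln(eR)},
\]
where the last fraction is $1$ if $R=\infty$. If $|U|\leq\beta$, then $K(L,R)\leq C\beta^2w/\ln(ew)$. If $U$ is Gaussian, the upper bound is attained up to a universal constant.
\end{proposition}

\begin{proof}
With $h^2=qx^2$, the quantity under the supremum in \eqref{eq:K} is
\[
F=\frac{h^2\omega}{\ln(er)},\qquad \omega=\min\Big\{r\,\P(|U|\geq h),\ \frac1q,\ \frac\Lambda{\ln(er)}\Big\}.
\]
Assume $\omega>0$ and let $\bar\omega=\max\{\omega,1\}\leq r$. If $\omega\geq1$, then $\omega\ln(e\omega)\leq\Lambda$. In all cases, therefore, $\bar\omega\leq Cw$. If $|U|\leq\beta$, we get $F\leq\beta^2\bar\omega/\ln(e\bar\omega)\leq C\beta^2w/\ln(ew)$. In general, $h^2\leq2\ln(er/\omega)$ by \eqref{eq:basic}. The map $\omega\mapsto\omega\ln(er/\omega)$ increases on $(0,r]$, and $\ln(er/\bar\omega)/\ln(er)$ is non-decreasing in $r$. Hence
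\[
F\leq2\bar\omega\,\frac{\ln(eR/\bar\omega)}{\ln(eR)}\leq Cw\,\frac{\ln(eR/w)}{\ln(eR)}.
\]
The term $1$ in \eqref{eq:K} is absorbed, since $1\leq w/\ln(ew)\leq w\ln(eR/w)/\ln(eR)$.

For the lower bounds we may assume $w\geq2$, and then $\Lambda/\ln(ew)\geq w/4$. The Paley-Zygmund inequality gives $\P(U^2\geq1/2)\geq1/12$, so $r=w$ and $h^2=1/2$ yield $F\geq w/(24\ln(ew))$. If $U$ is Gaussian, take $r=\min\{R,w^2\}$ and define $h$ by $\P(|U|\geq h)=w/(2r)$. Then $h^2\geq c\ln(er/w)$ and $\omega\geq w/8$, so that $F\geq cw\ln(er/w)/\ln(er)$. This is the claim if $r=R$, and it is at least $cw/2$ if $r=w^2$.
\end{proof}

\section{Very sparse projections of spread data}\label{sec:main}

\subsection{Towards the minimal dimension}
The irregular rows are rare enough for their total contribution to be bounded simultaneously for all spread vectors. This leads to the following result, whose assumptions are those of \citet[Theorem~3]{GP}.

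\begin{theorem}\label{thm:upper}
Let $x_1,\dots,x_n\in\R^p$ be $s$-spread, with $n\geq2$, and let $A$ be given by \eqref{eq:A} with $q\geq1/s$. For $\epsilon,\delta\in(0,1)$, put $L=\ln(3n^2/\delta)$ and
\[
\Gamma=\min\Big\{K(L,p/s)+\frac1{qs}\ln\frac p{s\delta},\ \ K(L,\infty)\Big\}.
\]
Then \eqref{eq:JL} holds with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:cond}
d\geq\max\Big\{(1+C\epsilon)\Big(4+\frac{6(1-q)}{qs}\Big)\frac L{\epsilon^2},\ \ C\,\frac{\Gamma L}\epsilon\Big\}.
\end{equation}
\end{theorem}

\subsection{About the dimension condition (\ref{eq:cond})}
\paragraph{Arbitrary ambient dimension.} Proposition~\ref{prop:K} gives $\Gamma\leq Cw(L,\infty)$. Hence
\[
d\gtrsim \frac L{\epsilon^2}+\frac{L^2}{\epsilon\ln L}
\]
always suffices, which improves on the order of \eqref{eq:GP}. Unlike \citet{GP}, we make only the leading constant explicit. The condition $w(L,\infty)\lesssim1/\epsilon$ gives back \eqref{eq:FHL}, now for every sub-Gaussian law.

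\paragraph{Dense differences.} With $R=p/s$, we also have $\Gamma\leq CR/\ln(eR)+\ln(1/\delta)$, a bound that does not grow with $n$. If $R\leq c\,\epsilon^{-1}\ln(1/\epsilon)$ and $\delta\geq e^{-c/\epsilon}$, the first term of \eqref{eq:cond} is the larger one, and we obtain \eqref{eq:dense}. As $qs\to\infty$ and $\epsilon\to0$, this is equivalent to the classical bound $4L/\epsilon^2$ for a dense Gaussian matrix.

\paragraph{The fast Johnson-Lindenstrauss transform.} The transform of \citet{AC} applies random signs, a Hadamard matrix, and then an independent matrix \eqref{eq:A} with Gaussian $U$. Write $L=\ln n$ and let $L^3\leq p\leq n$. By Hoeffding's inequality, the first two steps make any set of $n$ points $s$-spread with $s=p/(CL)$, with probability at least $1-1/n$. For $q=1/s$ and $\delta=1/L$, Proposition~\ref{prop:K} gives $\Gamma\leq C/\epsilon_n$, where
\[
\epsilon_n=\frac{\ln^2L}{L\ln\ln L}.
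\]
Thus $q\asymp L/p$ and $d\asymp L/\epsilon^2$ give \eqref{eq:JL} with probability $1-o(1)$ for all $\epsilon\leq\epsilon_n$. At $\epsilon=\epsilon_n$, Theorem~2 of \citet{FHL} shows that a union bound over the pairs requires $q\gtrsim(L/p)\ln L/\ln\ln L$. Their barrier can therefore be passed for the fast transform itself, by a factor that is small but unbounded.

\subsection{Theoretical limit to the dimension}
In this subsection $L=\ln n$, and we assume that
\begin{equation}\label{eq:range}
n\geq n_0,\qquad\epsilon\leq\epsilon_0,\qquad s\leq p/4,\qquad L\leq p,
\end{equation}
for suitable universal constants $n_0$ and $\epsilon_0$. Let $R_*$ be the largest $r\in[1,p/s]$ such that $r/\ln(er)\leq p/L$. It equals $p/s$ when $L\leq s$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range} and $q\geq1/s$. For every $1$-sub-Gaussian $U$ of variance $1$ and every
\[
d\leq c\Big(\frac L{\epsilon^2}+\frac{K(L,R_*)\,L}\epsilon\Big),
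\]
there is an $s$-spread set of $n$ points of $\R^p$ for which \eqref{eq:JL} fails with probability at least $3/4$.
\end{theorem}

The second term comes from overloaded rows, as in the single-vector lower bounds of \citet{FKL}, \citet{Jag} and \citet{FHL}. Since $\R^p$ has no room for $n$ disjoint copies of a hard vector, we use overlapping ones, arranged as in the sparse superposition codes of \citet{JB}.

Let $d^*$ be the least $d$ such that, for every $s$-spread set of $n$ points of $\R^p$, Property~\eqref{eq:JL} has probability at least $1/2$.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:range} and $q\geq1/s$. Let $w=w(L,R_*)$ as in \eqref{eq:w}, and
\[
D_-=\frac L{\epsilon^2}+\frac L\epsilon\cdot\frac w{\ln(ew)},\qquad
D_+=\frac L{\epsilon^2}+\frac L\epsilon\cdot\frac{w\ln(eR_*/w)}{\ln(eR_*)}.
\]
\begin{enumerate}
\item For every $1$-sub-Gaussian $U$ of variance $1$, $d^*\geq cD_-$ and $\min\{d^*,p\}\leq CD_+$.
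\item If $|U|\leq\beta$, then $\min\{d^*,p\}\leq C\beta^2D_-$.
\item If $U$ is Gaussian, then $d^*\geq cD_+$.
\end{enumerate}
If $L\leq s$, the upper bounds hold for $d^*$ itself.
\end{theorem}

For a law that is neither bounded nor Gaussian, Theorems~\ref{thm:upper} and~\ref{thm:lower} still give $d^*\asymp L/\epsilon^2+K(L,p/s)L/\epsilon$ if $L\leq s$ and $\ln(p/s)\leq qs/\epsilon$. Outside this range, a gap of at most $D_+/D_-\leq\ln(ew)$ may remain for such laws.

Finally, we examine the assumption $q\geq1/s$. Theorem~4 of \citet{GP} gives $d\gtrsim1/(qs\epsilon^2)$ for random signs when $qs$ is small. Applying it to many blocks gains a factor $\ln n$, even when $p$ is of order $s$.

\begin{proposition}\label{prop:q}
Assume \eqref{eq:range}, $L\leq s$ and $q\leq1/s$. If $U$ is a random sign, then $d^*\geq cL/(qs\epsilon^2)$.
\end{proposition}

For random signs and $L\leq s$, the least density compatible with $d\asymp\epsilon^{-2}\ln n$ is thus of order
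\[
\frac1s\quad\text{if }\ \frac ps\lesssim\frac{\ln(1/\epsilon)}\epsilon,
\qquad\qquad
\frac1s\max\Big\{1,\frac{\epsilon\ln n}{\ln^2(1/\epsilon)}\Big\}\quad\text{if }\ \frac ps\gg\frac{\ln(1/\epsilon)}\epsilon .
\]

\appendix
\section{Proofs of Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:opt} and Proposition~\ref{prop:q}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
If $\Gamma=K(L,\infty)$, apply Propositions~\ref{prop:row} and~\ref{prop:chernoff}, with $G$ the sure event, to each normalized difference. The total failure probability is at most $\frac{n^2}2\cdot3e^{-L}=\delta/2$.

Otherwise, let $R=p/s$ and
\[
K=K(L,R)+\frac2\lambda\ln\frac{48R^2\lambda}{\delta\epsilon^2}\leq4\Gamma+9\ln(e/\epsilon).
\]
Let $G_i$ be the event of Proposition~\ref{prop:row} for row $i$.

\medskip\noindent{\bf The irregular rows.}
For every $s$-spread unit vector, $|Z_i|\leq Y_i:=\lambda^{-1/2}\sum_k\zeta_{ik}|U_{ik}|$. Expand $Y_i^4$ according to the $15$ partitions of four indices. As $pq=R\lambda\geq1$ and $\E U^4\leq3$, we get $\E Y_i^4\leq45R^4\lambda^2$. By the Cauchy-Schwarz inequality, $\E[Y_i^2\1_{G_i^c}]\leq12R^2\lambda e^{-\lambda K/2}\leq\delta\epsilon^2/4$. So, with probability at least $1-\delta/2$,
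\begin{equation}\label{eq:bad}
\frac1d\sum_iZ_i^2\1_{G_i^c}\leq\frac1d\sum_iY_i^2\1_{G_i^c}\leq\frac{\epsilon^2}2
\end{equation}
for all $s$-spread unit vectors at once.

\medskip\noindent{\bf The regular rows.}
We use Proposition~\ref{prop:chernoff} with $\kappa=2500K$ and tolerance $\epsilon'=\epsilon/(1+\epsilon)$. Its first requirement on $d$ follows from the first term of \eqref{eq:cond}. Its second one holds if $d\geq C_2\max\{\Gamma,\ln(e/\epsilon)\}L/\epsilon$. This also follows from \eqref{eq:cond}, because $C_2\ln(e/\epsilon)\leq4/\epsilon+4C$ on $(0,1)$ when $C$ is large. Hence, with probability at least $1-\delta/2$, all normalized differences satisfy $\|Ay\|^2\geq1-\epsilon'$ and $\frac1d\sum_iZ_i^2\1_{G_i}\leq1+\epsilon'$. Since $\epsilon'+\epsilon^2/2\leq\epsilon$, adding \eqref{eq:bad} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
It is enough to find a deterministic family of at most $n/2$ non-zero $s$-spread vectors $y_j$, one of which is distorted with probability at least $3/4$. Indeed, let $\1$ be the all-ones vector, take the points $j\tau\1$ and $j\tau\1+y_j$, and complete them to $n$ points with further multiples of $\tau\1$. As $\tau\to\infty$, every difference $z$ other than the $\pm y_j$ satisfies $\|z\|^2/\|z\|_\infty^2\to p>s$.

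We write $Q(y)=\|Ay\|^2-\|y\|^2$, and call \emph{success} the event that $|Q(y)|\leq\epsilon\|y\|^2$ on the whole family.

\medskip\noindent{\bf The first term.}
We show that success has probability at most $1/4$ if $d\leq c_1L/\epsilon^2$. Let $M=\lfloor L/4\rfloor$ and $b=\lfloor p/(2M)\rfloor\geq p/(4M)$. Take disjoint sets of coordinates $B_1,\dots,B_M$ of size $b$, and let $B_0$ consist of the remaining ones, so that $|B_0|\geq p/2$. For $a\in\R^M$ put $z_a=\sum_{j\geq1}a_j\1_{B_j}$. The family consists of the $3^M\leq n/2$ vectors
\[
y_\eta=\1_{B_0}+z_\eta,\qquad\eta\in\{-1,0,1\}^M .
\]

Suppose first that $d\leq M/2$. On success, the identity
\begin{equation}\label{eq:para}
Q(z_\eta)=\tfrac12\big(Q(y_\eta)+Q(y_{-\eta})\big)-Q(y_0)
\end{equation}
gives $|Q(z_\eta)|\leq2\epsilon p$. For $\eta,\eta'\in\{-1,1\}^M$, the bilinear form of $Q$ at $(z_\eta,z_{\eta'})$ equals $Q(z_{(\eta+\eta')/2})-Q(z_{(\eta-\eta')/2})$. By convexity, $|Q(z_a)|\leq4\epsilon p$ for all $a\in[-1,1]^M$. But a vertex $a$ of the polytope $\{a\in[-1,1]^M:Az_a=0\}$ has at least $M-d$ coordinates equal to $\pm1$, so that $|Q(z_a)|\geq Mb/2\geq p/8$. Success is therefore impossible if $\epsilon<1/32$.

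Suppose now that $d>M/2$. Let $V_j=\sqrt{d/|B_j|}\,A\1_{B_j}$ and, for $j\geq1$, $\xi_j=\langle V_0,V_j\rangle$. We have
\[
Q(y_\eta)-Q(y_{-\eta})=\frac{4\sqrt{|B_0|b}}d\sum_j\eta_j\xi_j,\qquad\sqrt{|B_0|b}\geq\frac p{\sqrt{8M}} .
\]
Thus success implies
\begin{equation}\label{eq:succ}
\|V_0\|^2\geq d/2\qquad\text{and}\qquad\sum_j|\xi_j|\leq\epsilon d\sqrt{2M}.
\end{equation}
The $V_j$ are independent, with independent centered coordinates of variance $1$ and, by \eqref{eq:four}, of fourth moment at most $3+3/(q|B_j|)$. In particular $\|V_0\|_4^4\leq48d$ with probability at least $7/8$. Condition on a value of $V_0$ with this property and with $\|V_0\|^2\geq d/2$. The $\xi_j$ are then independent, with $\E\xi_j^2=\|V_0\|^2$. Since $1/(qb)\leq M\leq 2d$,
\[
\E\xi_j^4\leq3\|V_0\|^4+\frac3{qb}\|V_0\|_4^4\leq C\|V_0\|^4 .
\]
The Paley-Zygmund inequality gives $\P(|\xi_j|\geq\sqrt d/2)\geq c_2$. If $n_0$ is large, Chebyshev's inequality shows that $\sum_j|\xi_j|\geq c_2M\sqrt d/4$ with conditional probability at least $7/8$. This contradicts \eqref{eq:succ} if $d\leq c_1L/\epsilon^2$ and $c_1$ is small.

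\medskip\noindent{\bf The second term.}
Let $K=K(L,R_*)$ and $c\leq c_1/2$. We may now assume that $d>c_1L/\epsilon^2$. The hypothesis on $d$ then gives
\begin{equation}\label{eq:Klarge}
\epsilon d\leq2cKL\qquad\text{and}\qquad K\geq1/\epsilon_0 .
\end{equation}
In particular $K$ is as large as we wish. Choose $x>0$ and $r\in[1,R_*]$ such that
\[
x^2f\geq\frac{K\ell}2,\qquad\text{where }\ \ell=\ln(er),\quad f=\min\Big\{rT(x),\,1,\,\frac L{s\ell}\Big\}.
\]
By \eqref{eq:basic}, $r\geq rx^2T(x)\geq K/2$. Moreover $1\leq rx^2T(x)\leq3re^{-qx^2/4}$, so $qx^2\leq5\ell$. Consequently
\[
L/\ell\geq fs\geq f/q\geq K/10 .
\]
Define the integers
\[
M=\Big\lfloor\frac L{2\ell}\Big\rfloor\geq\frac L{4\ell},\qquad r'=\Big\lfloor\frac r2\Big\rfloor\geq\frac r4,\qquad b=\Big\lceil\frac sM\Big\rceil,\qquad m=\Big\lceil\frac1{fb}\Big\rceil,\qquad\nu=mb .
\]
Then $M\geq K/40$ and $b\leq1+4s\ell/L\leq5/f$. For $\epsilon_0$ small, it follows that
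\begin{equation}\label{eq:nu}
\frac1f\leq\nu\leq\frac6f\leq\frac{12x^2}{K\ell}\leq\frac{x^2}{10},\qquad m\leq1+\frac M{fs}\leq L\leq d .
\end{equation}
Since $r\leq R_*$, we have $rs\leq p$ and $rM\leq p$, hence $Mbr'\leq(s+M)r/2\leq p$. We can thus choose disjoint sets $B_{j,a}$ of $b$ coordinates, for $j\leq M$ and $a\leq r'$. The family consists of the unit vectors
\[
y=\frac1{\sqrt{Mb}}\sum_{j=1}^M\eta_j\1_{B_{j,a_j}},\qquad\eta_j\in\{-1,1\},\quad 1\leq a_j\leq r' .
\]
They are $s$-spread, and there are $(2r')^M\leq\sqrt n\leq n/2$ of them.

Let $S_{j,a}$ be the sum of the $\nu$ variables $X_{ik}$ with $i\leq m$ and $k\in B_{j,a}$. We have $|S_{j,a}|\geq x/2$ if exactly one summand has modulus at least $x$ and the others add up to at most $x/2$ in modulus. By Chebyshev's inequality and \eqref{eq:nu},
\[
\P\big(|S_{j,a}|\geq x/2\big)\geq\nu T(x)\Big(1-\nu T(x)-\frac{4\nu}{x^2}\Big)\geq\frac{\nu T(x)}2\geq\frac1{2r}.
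\]
The $M$ independent events $\{\max_a|S_{j,a}|\geq x/2\}$ thus have probability at least $1-e^{-1/8}>1/10$. As $M$ is large, at least $M/20$ of them occur with probability at least $7/8$. Select the vector $y$ for which $a_j$ maximizes $|S_{j,a}|$ and $\eta_j$ is the sign of $S_{j,a_j}$. On this event,
\[
\sum_{i\leq m}Z_i^2\geq\frac1m\Big(\sum_{i\leq m}Z_i\Big)^2\geq\frac{(Mx/40)^2}{mMb}=\frac{Mx^2}{1600\,\nu}\geq c_3KL,\qquad c_3=\frac1{76800}.
\]
The selected vector depends only on the first $m$ rows. By \eqref{eq:mom} and Chebyshev's inequality, $\sum_{i>m}Z_i^2\geq d-m-\sqrt{40d}$ with probability at least $7/8$. For $n_0$ large and $\epsilon_0$ small, $\sqrt{40d}\leq\epsilon d$ and $m\leq L\leq c_3KL/2$. So, with probability at least $3/4$,
\[
d\|Ay\|^2\geq(1-\epsilon)d+c_3KL/2 .
\]
By \eqref{eq:Klarge}, this exceeds $(1+\epsilon)d$ if $c<c_3/8$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
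The lower bounds follow from Theorem~\ref{thm:lower} and Proposition~\ref{prop:K}. For the upper bounds, let $\bar K=w\ln(eR_*/w)/\ln(eR_*)$ in item~1 and $\bar K=\beta^2w/\ln(ew)$ in item~2. We use Theorem~\ref{thm:upper} with $\delta=1/2$, noting that $\ln(6n^2)\leq3L$ and $K(3L,\cdot)\leq3K(L,\cdot)$. Three cases are immediate.
\begin{itemize}
\item Suppose that $R_*>w^2$ or, in item~2, just that $R_*>w$. Then $w=w(L,\infty)$, and $\Gamma\leq3K(L,\infty)\leq C\bar K$ by Proposition~\ref{prop:K}.
\item Suppose that $R_*=p/s\leq w^2$. Then $\Gamma\leq3K(L,R_*)+\ln(2w^2)\leq C\bar K$.
\item Suppose that $w=R_*<p/s$. Then $w/\ln(ew)=p/L$, so that $D_+\geq D_-\geq p$.
\end{itemize}
The first two cover all the possibilities when $L\leq s$. It remains to prove item~1 when $w<R_*\leq w^2$ and $R_*<p/s$. Here we bound the large entries in operator norm.

In this case $p/R_*=L/\ln(eR_*)>s$. It follows that $w\leq1/q\leq s\leq L$, that $p\leq LR_*\leq L^3$, and that $\Lambda\geq\ln(ew)/q$. Either $w=1/q$, or $w=1+\Lambda/\ln(e+\Lambda)$ and then $\Lambda\leq Cw\ln(ew)$. In both cases $1/q\leq Cw$. With $h^2=8\ln(eR_*/w)$, these relations give
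\begin{equation}\label{eq:three}
\frac{h^2}{q\ln(e/q)}\leq C\bar K,\qquad pe^{-h^2/8}=\frac{Lw}{e\ln(eR_*)}\leq\bar KL,\qquad\frac{\ln(2p)}q\leq\frac{CLw}{\ln(eL)}\leq C\bar KL .
\end{equation}
Let $d=\lceil C_3D_+\rceil$ with $C_3$ large. If $d>p$ there is nothing to prove, so let $d\leq p$. Let $U'$ and $U''$ be the centered versions of $U\1_{|U|\leq h}$ and $U\1_{|U|>h}$. Then $U=U'+U''$, and accordingly $X=X'+X''$ and $Z=Z'+Z''$.

\medskip\noindent{\bf The bounded part.}
For all $v$, we have $\ln(1-q+q\cosh v)\leq2v^2/\ln(e/q)$. Indeed, the left-hand side is at most $qv^2e^{|v|}/2$, which suffices if $|v|\leq\frac12\ln(e/q)$, and at most $|v|$, which suffices otherwise. Since $U'$ is centered and $|U'|\leq2h$, we have $\E e^{vU'}\leq\cosh(2hv)$. For every unit vector, therefore,
\[
\ln\E e^{tZ'}\leq\frac{8h^2t^2}{q\ln(e/q)}\leq C\bar Kt^2 .
\]
On the event $G=\{|Z''|\leq|Z'|\}$, which here depends on $y$, we have $Z^2\leq4Z'^2$. So \eqref{eq:tail} holds with $\kappa=C\bar K$ for all $u>0$. Apply Proposition~\ref{prop:chernoff} with $\epsilon/2$ and $\ln(6n^2)$ in place of $\epsilon$ and $L$. With probability at least $3/4$, all normalized differences satisfy $\|Ay\|^2\geq1-\epsilon/2$ and $\sum_iZ_i^2\1_{G_i}\leq(1+\epsilon/2)d$.

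\medskip\noindent{\bf The unbounded part.}
For every unit vector, $\sum_iZ_i^2\1_{G_i^c}\leq4\sum_iZ_i''^2\leq4\|(X''_{ik})\|_{op}^2$. A theorem of \citet{Seg} states that, for a matrix with iid centered entries, the expected operator norm is at most $C\,\E H$, where $H$ is the largest Euclidean norm of a row or a column. By Jensen's inequality and \eqref{eq:basic},
\[
\E e^{U''^2/8}\leq\Big(\E\exp\big(U^2\1_{|U|>h}/4\big)\Big)^2\leq1+8e^{-h^2/8}.
\]
The matrix $(X''_{ik})$ has at most $2p$ rows and columns in total, each of length at most $p$. Hence $\E e^{qH^2/8}\leq2p\exp(8pqe^{-h^2/8})$, and \eqref{eq:three} gives
\[
\E H^2\leq\frac{8\ln(2p)}q+64pe^{-h^2/8}\leq C\bar KL .
\]
By Markov's inequality, $4\|(X''_{ik})\|_{op}^2\leq C\bar KL\leq\epsilon d/2$ with probability at least $3/4$. The two parts together show that $d^*\leq d$. \qed

\subsection{Proof of Proposition~\ref{prop:q}}
We use Theorem~4 of \citet{GP}, in its corrected arXiv version. It states that if $U$ is a random sign, $B$ is a set of $b$ coordinates, $\epsilon'\in(0,1)$, $qb\leq1/240$ and $dqb\epsilon'^2\leq1/2$, then $\P(|Q(\1_B)|>\epsilon'b)\geq1/20$.

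Take the family $(y_\eta)$ from the first part of the proof of Theorem~\ref{thm:lower}, with $M=\lfloor L/4\rfloor$, but now with $|B_0|=\lceil s\rceil$ and $b=\lceil s/M\rceil\leq2s/M$. It uses at most $4s\leq p$ coordinates. On success, \eqref{eq:para} gives $|Q(z_\eta)|\leq8\epsilon s$. Averaging over the signs of $\eta$ on a given support $J$ yields $|\sum_{j\in J}Q(\1_{B_j})|\leq8\epsilon s$, and therefore
\[
\sum_{j=1}^M|Q(\1_{B_j})|\leq16\epsilon s\leq16\epsilon Mb .
\]
Let $\epsilon'=1000\epsilon$. If $d\leq cL/(qs\epsilon^2)$, the quoted theorem applies to each block, and the blocks are independent. With probability at least $3/4$, at least $M/40$ of them satisfy $|Q(\1_{B_j})|>\epsilon'b$. The sum above then exceeds $25\epsilon Mb$, which excludes success. \qed

\end{document}
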